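# Optimal Rates for Nonparametric Quantile Estimation Using Calibrated Surrogate Models and Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of estimating a quantile of $m(X)$ from $n$ evaluations of an expensive function $m:\mathbb R^d\to\mathbb R$ is studied, where the distribution of $X$ is known. An importance sampling estimate is introduced which measures the local error of its surrogate from the data. Its error bound sharpens that of Kohler and Tent and requires no knowledge of the surrogate error. With an adaptively refined surrogate, the estimate attains minimax rates for $(p,C)$-smooth functions without knowing $p$ or $C$. For $d\ge2$ the minimax rate is $n^{-1/2-p/(d-\min\{p,1\})}$ if $X$ is uniform on a convex body, and $n^{-1/2-p/d}(\log n)^{p/2-p/d}$ if $X$ is standard normal. The lower bounds hold for all sequential randomized estimates.

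*AMS classification:* Primary 62G05; secondary 62C20, 62G30, 65C05.

*Key words and phrases:* Quantile estimation, importance sampling, surrogate models, adaptation, minimax rate of convergence.

## 1 Introduction

Let the outcome of a computer experiment be
$$Y=m(X),$$
where the input $X$ is an $\mathbb R^d$-valued random variable with known distribution $\mathbf P_X$ and every evaluation of $m$ is expensive. Write $G(y)=\mathbf P\{m(X)\le y\}$. For fixed $\alpha\in(0,1)$ we want to estimate
$$q=q_{m(X),\alpha}=\inf\{y\in\mathbb R: G(y)\ge\alpha\}$$
from at most $n$ values of $m$. Only evaluations of $m$ count as cost. Throughout, $m(X)$ has a density near $q$ which is bounded above and away from zero. The sample quantile then has error $O_{\mathbf P}(n^{-1/2})$.

Faster rates are possible with a surrogate $m_n$ of $m$. Enss et al. (2014) showed that the surrogate has to be accurate only near the level $q$, in the sense of the condition
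$$|m_n(x)-m(x)|\le\frac{\delta_n}{2}+\frac12\,|q-m(x)|\qquad(x\in K_n),\tag{1}$$
where $K_n$ carries most of the mass of $X$. Kohler et al. (2014) used a surrogate to sample only where $m$ is close to $q$. Kohler and Tent (2016) combined the two ideas. Given (1) and an initial quantile estimate with error $O_{\mathbf P}(\eta_n)$, their main theorem gives the error bound
$$O_{\mathbf P}\left(\frac{\delta_n+\eta_n\log n}{\sqrt n}\right).\tag{2}$$
For $(p,C)$-smooth $m$, and $X$ sufficiently concentrated on $[-(\log n)^\gamma,(\log n)^\gamma]^d$, they deduced the rate
$$(\log n)^{\gamma p+1}\, n^{-1/2-p/d}.\tag{3}$$
Their estimate takes $\delta_n$ and $\eta_n$, and hence $p$, as inputs. Kohler and Krzyżak (2018) choose a surrogate from the data, but their bound contains an additive term $\log(n)/n$.

A second line of work uses deterministic refinement near a level set. Bachoc, Cesari and Gerchinovitz (2021) approximate level sets in this way. For Lipschitz functions on $[0,1]^d$, $d\ge 2$, satisfying a level set condition, Bernard et al. (2021) obtain the rate $n^{-1/(d-1)}$ for failure probabilities. Gu and Rey (2024) obtain the same rate for quantiles, also when the Lipschitz constant is unknown. Both papers prove optimality among deterministic methods.

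In this paper we first remove the term $\eta_n\log n$ from (2), together with the need to know $\delta_n$. We then construct a single estimate, which depends on the smoothness only through an upper bound on $p$. For $d\ge2$ it achieves the rate
$$n^{-\frac12-\frac{p}{d-\min\{p,1\}}}\tag{4}$$
if $X$ lives on a convex body and has a density bounded above and below there. This improves both (3) and $n^{-1/(d-1)}$ by a power of $n$. For standard normal $X$ the same estimate achieves (4) whenever $m$ is close to $q$ only on a bounded set, and in the worst case it achieves
$$(\log n)^{p/2-p/d}\,n^{-1/2-p/d}.\tag{5}$$
Finally, we prove that (4) and (5) are the minimax rates for these distributions, including the logarithmic factor. We obtain corresponding results for densities which vanish at a boundary or have heavy tails.

Several ingredients are borrowed. Sampling from an undecided region is the idea of Kohler et al. (2014) and Kohler and Tent (2016), and refining only undecided cubes is the idea of the three deterministic papers above. Our calibration uses the tolerance limits of Wilks (1941) and an ordered selection in the spirit of Lepski (1990); see Jaber, Chabridon and Mougeot (2026) for conformal calibration of surrogates. Lemma 4 is a variant of results of Yomdin (1984) and Batchourine and Fefferman (2007) on zero sets. The lower bound uses random bumps as in Bakhvalov (1959) and the antichain argument of Erdős (1945).

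We use the following notation. $B(x,r)$ is the Euclidean ball, $\partial_\zeta$ is the derivative in direction $\zeta$, and $\nabla^j$ is the array of partial derivatives of order $j$. The point of a closed interval $E$ nearest to $t$ is $\pi_E(t)$. Put $p_0=\lceil p\rceil-1$. A function on $\mathbb R^d$ is $(p,C)$-smooth if its partial derivatives of order $p_0$ exist and are Hölder continuous with exponent $p-p_0$ and constant $C$. Our assumption on $G$ is that, for some $L\ge1$,
$$\frac{y'-y}{L}\le G(y')-G(y)\le L\,(y'-y)\qquad\Big(q-\frac1L\le y\le y'\le q+\frac1L\Big).\tag{6}$$
This holds if $m(X)$ has a density which is continuous and positive at $q$. It implies $G(q)=\alpha$ and
$$\mathbf P\{|m(X)-q|\le t\}\le2Lt\qquad(t>0).\tag{7}$$
For given $\mathbf P_X$ and $\alpha$, let $\mathcal F(p,C,L)$ be the class of $(p,C)$-smooth functions satisfying (6). We say that $W_n=O_{\mathbf P}(r_n)$ uniformly over a class if $\lim_{c\to\infty}\limsup_n\sup_m\mathbf P\{W_n>cr_n\}=0$. Constants $c$, and those hidden in $\lesssim$ and $\asymp$, are positive and may change from line to line. Unless stated otherwise, they depend only on $\mathbf P_X$, $\alpha$ and the fixed parameters of the statement at hand.

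Section 2 contains the general error bound and Section 3 the adaptive estimate. The minimax rates are given in Section 4, and all proofs in Section 5.

## 2 A general error bound

Let $\mu$ be the empirical distribution of $N_n$ independent copies of $X$, where $N_n\to\infty$. Generating these copies costs no evaluation of $m$. We also allow $N_n=\infty$, meaning $\mu=\mathbf P_X$.

A *bracket* $b$ assigns to each $x$ an interval $b(x)=[l(x),u(x)]$, where $l\le u$ are measurable, $l$ takes values in $[-\infty,\infty)$ and $u$ in $(-\infty,\infty]$. It is *valid* if $m(x)\in b(x)$ for all $x$. With $\inf\emptyset=\infty$, set
$$q_b^-=\inf\{y\in\mathbb R:\mu\{l\le y\}\ge\alpha\},\qquad q_b^+=\inf\{y\in\mathbb R:\mu\{u\le y\}\ge\alpha\},$$
and define the *undecided set*
$$U_b=\{x: l(x)<u(x),\ l(x)\le q_b^+,\ u(x)\ge q_b^-\}.$$
For real $y\in[q_b^-,q_b^+]$ we have
$$x\notin U_b\quad\Longrightarrow\quad u(x)\le y\ \text{ or }\ l(x)>y.\tag{8}$$
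If $b'\subseteq b$ pointwise, then $[q_{b'}^-,q_{b'}^+]\subseteq[q_b^-,q_b^+]$ and $U_{b'}\subseteq U_b$.

**Importance sampling.** Given $b$, put $m_b(x)=\pi_{b(x)}(m(x))$ and $n'=\lfloor n/4\rfloor$. Draw $Z_1,\dots,Z_{n'}$ independently from $\mu(\cdot\mid U_b)$ and set
$$\hat G_b(y)=\mu(\{u\le y\}\setminus U_b)+\frac{\mu(U_b)}{n'}\sum_{i=1}^{n'}I_{\{m_b(Z_i)\le y\}},\qquad
\hat q_b=\pi_{[q_b^-,q_b^+]}\big(\inf\{y:\hat G_b(y)\ge\alpha\}\big).$$
Here and below, nothing is drawn from a set of $\mu$-measure zero.

**Selection.** Given brackets $b_1\supseteq\dots\supseteq b_{\bar k}$ and $T\in\mathbb N$, draw $T$ independent *test points* from each $\mu(\cdot\mid U_{b_k})$ and evaluate $m$ there. Let $\hat k$ be the largest $k$ such that $m(x)\in b_k(x)$ at every point $x$ of the pooled test sample. If there is no such $k$, put $\hat k=1$.

Now let $m_n$ be a measurable surrogate built from at most $n/2$ evaluations, and let $K_n$ be a given measurable set. Let $\tilde q$ be the $\alpha$-quantile of $m_n$ under $\mu$. Put $\psi(z)=2z$ for $z\ge0$ and $\psi(z)=2z/3$ for $z<0$. Define
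$$b_k(x)=\big[\tilde q-\psi(\tilde q-m_n(x))-2^{-k},\ \tilde q+\psi(m_n(x)-\tilde q)+2^{-k}\big]\qquad(x\in K_n),$$
and $b_k(x)=[-\infty,\infty]$ for $x\notin K_n$. Apply the selection rule with $\bar k=\lfloor\sqrt n\rfloor$ and $T=\lfloor\sqrt n/4\rfloor$, and let $\hat q_n^{(IS)}=\hat q_{b_{\hat k}}$. At most $n$ evaluations are used in total.

**Theorem 1.** *Let $m$ be measurable and assume (6). Assume that (1) holds with probability tending to one for some $0<\delta_n\to0$, and that $\mathbf P\{X\notin K_n\}\to0$. Then*
$$|\hat q_n^{(IS)}-q|=O_{\mathbf P}\left(\frac{\delta_n+\mathbf P\{X\notin K_n\}+2^{-\sqrt n}}{\sqrt n}+\frac1{\sqrt{N_n}}\right).$$

**Remark 1.** Kohler and Tent (2016) assume $\mathbf P\{X\notin K_n\}=o(\delta_n+\eta_n\log n)$ and use at least $n/(\delta_n+\eta_n)^2$ auxiliary copies of $X$. Under these assumptions our bound is at most (2), apart from the term $2^{-\sqrt n}$. If $\mathbf P\{X\notin K_n\}+2^{-\sqrt n}\lesssim\delta_n$ and $N_n\ge n/\delta_n^2$, it equals $\delta_n/\sqrt n$. The estimate uses neither $\delta_n$ nor $\eta_n$, and $X$ need not have a density.

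## 3 An importance sampling quantile estimate based on a refined and calibrated surrogate

Let $\mathcal D_j$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $2^{-j}$. Fix $M\in\mathbb N_0$. On each cube of $\mathcal D_j$, let $s_j$ be the polynomial of degree at most $M$ in each variable which interpolates $m$ on a regular grid of $(M+1)^d$ points. Interpolation reproduces Taylor polynomials of degree at most $M$. Hence, for $(p,C)$-smooth $m$ with $p\le M+1$,
$$\sup_x|m(x)-s_j(x)|\le c_0C\,2^{-jp},\qquad c_0=c_0(d,M).\tag{9}$$
Let $R_i$ be the smallest radius with $\mathbf P\{\|X\|>R_i\}\le2^{-i-1}$, and let $S_i$ be the part of the support of $X$ with $\|x\|\le R_i$. Set $i_0=\lceil\log\log n\rceil$ and $J=\lceil(\log n)^2\rceil$.

**Refinement.** The procedure $\mathrm{Ref}(b,e,n_0)$ takes a bracket $b$, tolerances $e=(e_0,\dots,e_J)$ and a budget $n_0$. For $i=i_0,\dots,J$, and within each $i$ for $j=0,\dots,J$, it performs the following step.

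> *Step $(i,j)$.* If $\mu(U_b)\le10\cdot2^{-i}$, skip the step. Otherwise compute $s_j$ on the cubes of $\mathcal D_j$ which meet $U_b\cap S_i$. For all $x\in U_b\cap S_i$, replace $b(x)$ by $\pi_{b(x)}\big([s_j(x)-e_j,\,s_j(x)+e_j]\big)$.

The new interval is the intersection of the two intervals if they meet, and a single point otherwise. The procedure returns the current bracket at the end, or as soon as the next step would exceed $n_0$ evaluations in total.

The correct tolerances are those in (9), but they are unknown. Trying many candidates splits the budget and loses logarithmic factors. We therefore use candidates only to locate a small region in which the interpolation errors can be measured. The estimate has four stages.

1. Put $\bar k=(M+1)J$ and $b_0\equiv[-\infty,\infty]$. For $k=1,\dots,\bar k$ let
$$b_k=\mathrm{Ref}\big(b_{k-1},\,(J\,2^{-jk/J})_{j},\,n/(4\bar k)\big).$$
2. Select $\hat k$ as in Section 2, with $T=\lceil n^{3/4}\rceil$. For $j=0,\dots,J$, let $\hat e_j$ be the maximum of $|m(x)-s_j(x)|$ over all test points $x$.
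3. Put $\hat b=\mathrm{Ref}(b_{\hat k},\hat e,n/4)$.
4. Return $\hat q_n=\hat q_{\hat b}$.

Stage 2 needs at most $\bar kT(1+(J+1)(M+1)^d)$ evaluations, which is at most $n/4$ for large $n$. Then the total is at most $n$. For the finitely many other $n$ we put $\hat q_n=0$.

The rate depends on how many cubes lie near the level set. Let $\mathcal N_{i,0}$ be the number of cubes of $\mathcal D_0$ meeting $S_i$. For $j\ge1$, let $\mathcal N_{i,j}$ be the number of cubes of $\mathcal D_j$ meeting $S_i\cap\{|m-q|\le2^{-jp}\}$. Put $\mathcal N_i=\sum_{0\le j\le i/p}\mathcal N_{i,j}$.

**Theorem 2.** *Let $\mathbf P_X$ be arbitrary, $0<p\le M+1$, $C,\Lambda,D>0$, $L\ge1$ and $\lambda\in\mathbb R$. Set*
$$\epsilon_n=\big((\log n)^\lambda/n\big)^{p/D}$$
*and assume $N_n\ge n/\epsilon_n^2$ for large $n$. Then*
$$|\hat q_n-q|=O_{\mathbf P}\big(\epsilon_n/\sqrt n\big)$$
*uniformly over all $m\in\mathcal F(p,C,L)$ which satisfy*
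$$\mathcal N_i\le\Lambda\,2^{iD/p}\,i^\lambda\qquad(i\ge1).\tag{10}$$

**Remark 2.** The estimate does not use $p,C,L,\Lambda,D$ or $\lambda$. The condition on $N_n$ always holds if $N_n\ge n^{\log n}$, which we assume from now on. We make no claim about computing time apart from the evaluations of $m$.

**Remark 3.** Counting all cubes which meet $S_i$ gives
$$\mathcal N_i\lesssim(1+R_i)^d\,2^{id/p}.\tag{11}$$
The tail condition in Theorem 2 of Kohler and Tent (2016) implies $R_i\lesssim i^\gamma$. So under their assumptions alone we obtain (3) with one logarithmic factor less, and without knowing $p$. In their Theorem 3 b), $R_i\lesssim i$ and the set $\{|m-q|\le\epsilon\}$ lies in a cube of side $c\epsilon^{1/p}$ for small $\epsilon$. Then $\mathcal N_i\lesssim i^d$, so (10) holds for every $D>0$. In that setting $\hat q_n$ converges faster than every power of $n$, compared with their rate $(\log n)^{p+4}n^{-1/2-2p/d}$.

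## 4 Optimal rates of convergence

In this section $d\ge2$ and $X$ has a density $f$. We consider three families of distributions, each with a rate $r_n$.

**(A)** $f$ vanishes outside a bounded open convex set $\Omega$, and $f(x)\asymp\operatorname{dist}(x,\partial\Omega)^a$ on $\Omega$ for some $a\ge0$. Here
$$r_n=n^{-\frac12-\frac p{d-\min\{1,\,p/(a+1)\}}}.$$

**(B)** $f(x)\asymp\exp(-\tau\|x\|^\nu)$ for some $\tau,\nu>0$. Here
$$r_n=(\log n)^{p/\nu-p/d}\,n^{-1/2-p/d}.$$

**(C)** $f(x)\asymp(1+\|x\|)^{-d-\nu}$ for some $\nu>0$. Here
$$r_n=n^{-\frac12-\frac{p\nu}{d(p+\nu)}}.$$

Case (A) with $a=0$ gives (4), and case (B) with $\nu=2$ gives (5).

**Theorem 3.** *Let $0<p\le M+1$, $C>0$ and $L\ge1$.*

**a)** *In cases (A), (B) and (C) we have $|\hat q_n-q|=O_{\mathbf P}(r_n)$ uniformly over $\mathcal F(p,C,L)$. In case (A) with $p=a+1>1$, the bound has an additional factor $(\log n)^{p/(d-1)}$.*

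**b)** *Let $f$ be any density with finite moments of all orders, and let $m\in\mathcal F(p,C,L)$. Assume that, for some $\rho>0$, the set $\{|m-q|\le\rho\}$ is bounded and $f$ is bounded away from zero on it. Then*
$$|\hat q_n-q|=O_{\mathbf P}\big(n^{-1/2-p/(d-\min\{p,1\})}\big).$$

For the lower bound, an *estimate* is any measurable rule which evaluates $m$ at $n$ points and returns a number. Each point and the result may depend on the earlier values, on auxiliary randomness, and on $\mathbf P_X,\alpha,p,C,L$.

**Theorem 4.** *Assume (A), (B) or (C). In case (A), assume also that $a=0$, or that $p\ge a+1$, or that $\Omega$ is a ball. For all $p,C>0$ there are $L_0,c>0$ such that, for $L\ge L_0$ and all large $n$, every estimate $\check q_n$ satisfies*
$$\sup_{m\in\mathcal F(p,C,L)}\mathbf P\{|\check q_n-q_{m(X),\alpha}|>c\,r_n\}\ge\frac12.$$

**Remark 4.** Thus $r_n$ is the minimax rate, and not knowing the smoothness costs only a constant factor. Two subcases of (A) are not fully settled here. For $p=a+1>1$ the bounds differ by a logarithmic factor. For $a>0$ and $p<a+1$ the lower bound is proved only for balls.

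## 5 Proofs

### 5.1 Proof of Theorem 1

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form of Massart (1990): the supremum distance between a distribution function and its empirical version from $N$ independent observations exceeds $t/\sqrt N$ with probability at most $2e^{-2t^2}$. In particular, uniformly in $m$,
$$\Delta:=\sup_y|\mu\{m\le y\}-G(y)|=O_{\mathbf P}(N_n^{-1/2}).$$

Selected brackets need not be valid, so we need a weaker notion. Put $G_b(y)=\mu\{m_b\le y\}$. We say that $b$ has *defect at most $\beta$* if, for all real $y$,
$$\begin{aligned}
|G_b(y)-G(y)|&\le\beta&&\text{if }q_b^-\le y\le q_b^+,\\
G(y)&\le\alpha+\beta&&\text{if }y<q_b^-,\\
G(y)&\ge\alpha-\beta&&\text{if }y>q_b^+.
\end{aligned}\tag{12}$$

**Lemma 1.** *Fix $\mu$ and assume (6).*

**a)** *If $b^*$ is valid and $b\subseteq b^*$, then $b$ has defect at most $\Delta+\mu\{x\in U_{b^*}:m(x)\notin b(x)\}$.*

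**b)** *If $b$ has defect at most $\beta$, $t>0$ and $\beta':=\beta+t\,\mu(U_b)/\sqrt{n'}<L^{-2}$, then $|\hat q_b-q|\le L\beta'$ with probability at least $1-2e^{-2t^2}$.*

**Proof.** a) Let $\beta$ be the asserted bound, and let $y\in[q_{b^*}^-,q_{b^*}^+]$. Both $m(x)$ and $m_b(x)$ belong to $b^*(x)$. By (8), the indicators of $m(x)\le y$ and $m_b(x)\le y$ therefore agree outside $U_{b^*}$. They also agree if $m(x)\in b(x)$. Hence $|G_b(y)-G(y)|\le\beta$ for these $y$, which gives the first line of (12).

Let $y<q_b^-$. If $y\ge q_{b^*}^-$, then $G(y)\le G_b(y)+\beta\le\mu\{l\le y\}+\beta<\alpha+\beta$. Otherwise, validity of $b^*$ gives $\mu\{m\le y\}<\alpha$, so $G(y)<\alpha+\Delta$. The third line of (12) follows in the same way.

b) By (8), for $y\in[q_b^-,q_b^+]$,
$$G_b(y)=\mu(\{u\le y\}\setminus U_b)+\mu(U_b\cap\{m_b\le y\}).$$
So with the stated probability, the DKW inequality gives $|\hat G_b-G|\le\beta'$ on this interval. If $y<\hat q_b$, then either $y<q_b^-$, or $y$ lies in the interval and $\hat G_b(y)<\alpha$. In both cases $G(y)\le\alpha+\beta'$. Similarly, $y>\hat q_b$ implies $G(y)\ge\alpha-\beta'$. Since $L\beta'<1/L$, the assertion follows from (6). □

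The next lemma is the one-sided tolerance bound of Wilks (1941).

**Lemma 2.** *Let $\xi$ be a real measurable function, and let $W_1,\dots,W_T$ be independent with distribution $\mu'$. For $0<\epsilon<1$, with probability at least $1-e^{-T\epsilon}$,*
$$\mu'\{x:\xi(x)>\max_i\xi(W_i)\}\le\epsilon.$$

**Proof.** Choose $y$ with $\mu'\{\xi>y\}\le\epsilon\le\mu'\{\xi\ge y\}$. The inequality can fail only if $\xi(W_i)<y$ for all $i$. This has probability at most $(1-\epsilon)^T$. □

Suppose that $b^*=b_{k^*}$ is valid in the selection rule, where $k^*$ does not depend on the test points. Then $\hat k\ge k^*$. Apply Lemma 2 to $\xi(x)=-\max\{k:m(x)\in b_k(x)\}$ and the test points drawn from $U_{b^*}$. With probability at least $1-e^{-T\epsilon}$ we obtain
$$\mu\{x\in U_{b^*}:m(x)\notin b_{\hat k}(x)\}\le\epsilon\,\mu(U_{b^*}).\tag{13}$$

**Proof of Theorem 1.** Put $t=\delta_n+2L(\mu(K_n^c)+\Delta)$. By Markov's inequality,
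$$t=O_{\mathbf P}\big(\delta_n+\mathbf P\{X\notin K_n\}+N_n^{-1/2}\big).$$
We condition on $m_n$ and $\mu$, and may assume that (1) holds and $t\le1/(6L)$. Write $v=m-q$ and $z=m_n-q$.

*In the first step we find a valid bracket.* By (6), the sets $E_1=K_n\cap\{v\le t\}$ and $E_2=K_n\cap\{v>-t\}$ satisfy $\mu(E_1)>\alpha$ and $\mu(E_2)>1-\alpha$. By (1), $z\le2t$ on $E_1$ and $z>-2t$ on $E_2$. Hence $|\tilde q-q|\le2t$.

The function $\psi$ is the inverse of $v\mapsto v-|v|/2$. It is increasing and has Lipschitz constant 2. So (1) yields
$$-\psi(-z)-\delta_n\le v\le\psi(z)+\delta_n\quad\text{on }K_n.$$
The endpoints of $b_k(x)$ are 1-Lipschitz functions of $\tilde q$. Consequently $b_k$ is valid whenever $2^{-k}\ge3t$. Let $k^*$ be the largest such $k\le\bar k$, and put $b^*=b_{k^*}=[l,u]$ and $w=2^{-k^*}$. Then $3t\le w\le6t+2^{-\bar k}$.

*In the second step we bound $\mu(U_{b^*})$.* On $K_n$ we have
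$$u\le q+\psi(z)+2w\quad\text{and}\quad l\ge q-\psi(-z)-2w.$$
Thus $u\le q+4w$ on $E_1$ and $l>q-4w$ on $E_2$, so $[q_{b^*}^-,q_{b^*}^+]\subseteq[q-4w,q+4w]$. On $U_{b^*}\cap K_n$ it follows that $\psi(\pm z)\ge-6w$. Hence $|z|\le9w$ and $|v|\le2|z|+\delta_n\le19w$ there. By (7),
$$\mu(U_{b^*})\le38Lw+2\Delta+\mu(K_n^c)\lesssim t+2^{-\sqrt n}.$$

*In the third step we conclude.* By (13) and Lemma 1 a), $b_{\hat k}$ has defect at most $\Delta+O_{\mathbf P}(\mu(U_{b^*})/T)$. Since $T\asymp\sqrt n$ and $U_{b_{\hat k}}\subseteq U_{b^*}$, Lemma 1 b) gives the assertion. □

### 5.2 Proof of Theorem 2

We first show that refinement works for brackets of small defect.

**Lemma 3.** *Let $m\in\mathcal F(p,C,L)$ satisfy (10), with $p\le M+1$, and let $4L^22^{-i_0}\le1$. Consider a run of $\mathrm{Ref}(b,e,n_0)$. Suppose that $\Gamma\ge1$ and $i_1\in\{i_0,\dots,J\}$ satisfy:*

- *(i) $e_j+c_0C2^{-jp}\le\Gamma2^{-jp}$ for $j\le J$, and $6L\Gamma2^{-Jp}\le2^{-i_1}$;*
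- *(ii) $\Delta\le2^{-i_1}$, and $\mu(S_i^c)\le2^{-i}$ for $i\le i_1$;*
- *(iii) every bracket in the run has defect at most $2^{-i_1}$;*
- *(iv) $n_0\ge c_1\Gamma^{2d/p}\,2^{i_1D/p}\,i_1^\lambda$.*

*Here $c_1$ is a sufficiently large constant which does not depend on $\Gamma$. Then the returned bracket satisfies $\mu(U_b)\le10\cdot2^{-i_1}$.*

**Proof.** Fix $i\in\{i_0,\dots,i_1\}$, and put $\epsilon=2^{-i}$ and $\Gamma_j=\Gamma2^{-jp}$. By (6) there are $y_\pm$ with $G(y_\pm)=\alpha\pm3\epsilon$ and $|y_\pm-q|\le3L\epsilon$.

*In the first step we show that after an executed step $(i,j)$ the new bracket $b=[l,u]$ satisfies*
$$U_b\cap S_i\subseteq\{y_--3\Gamma_j\le m\le y_++3\Gamma_j\}.\tag{14}$$
If $x\in U_b\cap S_i$, then $b(x)$ has just been updated and is not a single point. So it is contained in $[s_j(x)-e_j,s_j(x)+e_j]$. By (9) and (i),
$$b(x)\subseteq[m(x)-\Gamma_j,\,m(x)+\Gamma_j].\tag{15}$$
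By (iii) and (12), we have $q_b^-\le y_+$ and $q_b^+\ge y_-$.

We claim that $q_b^+\le y_++2\Gamma_j$. We may assume $y_+\le q_b^+$. Then (12) gives $G_b(y_+)\ge\alpha+2\epsilon$. Every $x\in S_i$ with $m_b(x)\le y_+$ satisfies $u(x)\le y_++2\Gamma_j$: this follows from (8) if $x\notin U_b$ and from (15) otherwise. Hence $\mu\{u\le y_++2\Gamma_j\}\ge\alpha+\epsilon$, which proves the claim.

Likewise $q_b^-\ge y_--2\Gamma_j$. Indeed, if $y_-\ge q_b^-$, then $G_b(y_-)\le\alpha-2\epsilon$, and every $x\in S_i$ with $m_b(x)>y_-$ has $l(x)>y_--2\Gamma_j$. Hence $\mu\{l\le y_--2\Gamma_j\}\le\alpha-\epsilon$.

For $x\in U_b$, the interval $b(x)$ meets $[q_b^-,q_b^+]$. Together with (15), this gives (14).

*In the second step we bound the depth.* Let $j_i\le J$ be the smallest $j$ with $6L\Gamma_j\le\epsilon$. If step $(i,j_i)$ is executed, the interval in (14) lies inside $(q-1/L,q+1/L)$. By (6) and (ii), after this step
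$$\mu(U_b)\le6\epsilon+6L\Gamma_{j_i}+2\Delta+\mu(S_i^c)\le10\epsilon.$$
The same bound holds if the step is skipped. All steps $(i,j)$ with $j>j_i$ are therefore skipped.

*In the third step we bound the cost.* Put $\sigma=\lceil p^{-1}\log_2(21L^2\Gamma)\rceil$. If step $(i,j+1)$ is not skipped, then step $(i,j)$ was executed and $\epsilon<6L\Gamma_j$. By (14), on the set to be treated,
$$|m-q|\le3L\epsilon+3\Gamma_j\le21L^2\Gamma_j\le2^{-(j-\sigma)p}.$$
Moreover $j'=\max\{j-\sigma,0\}\le i/p$, because $2^{-i}<6L\Gamma_j\le2^{-(j-\sigma)p}$. So this step treats at most $2^{d(\sigma+1)}\mathcal N_{i,j'}$ cubes. Step $(i,0)$ treats at most $\mathcal N_{i,0}$ cubes. All steps with first index $i$ together thus need at most
$$(M+1)^d(\sigma+2)\,2^{d(\sigma+1)}\mathcal N_i\lesssim\Gamma^{2d/p}\mathcal N_i$$
evaluations. By (10) and (iv), the budget suffices for all $i\le i_1$. The second step with $i=i_1$ proves the lemma. □

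**Proof of Theorem 2.** All bounds below are uniform in $m$. We have $\Delta=O_{\mathbf P}(\epsilon_n/\sqrt n)$. The DKW inequality for $\|X\|$ gives the same bound for $\sup_i|\mu(S_i)-\mathbf P_X(S_i)|$. We condition on $\mu$ and may assume that both quantities are at most $\epsilon_n/2$. Then (ii) of Lemma 3 holds whenever $2^{-i_1}\ge\epsilon_n$. Let $n$ be large.

*In the first step we analyze stage 1.* Put $k^*=\lfloor pJ\rfloor$ and $b^*=b_{k^*}$. For $k\le k^*$ the tolerances are at least $c_0C2^{-jp}$. By (9), all brackets up to and including $b^*$ are valid. By Lemma 1 a), they have defect at most $\Delta$. For $k=k^*$ the tolerances are at most $2J\,2^{-jp}$, so we may take $\Gamma=3J$.

Let $i_1$ be the largest integer with $2^{-i_1}\ge\epsilon_n(\log n)^\kappa$, where $\kappa>0$ is a constant. Then $i_1\asymp\log n$, so $i_0\le i_1\le J$ and (i) holds. Furthermore,
$$2^{i_1D/p}\,i_1^\lambda\lesssim n(\log n)^{-\kappa D/p}.$$
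So (iv) holds with $n_0=n/(4\bar k)$ if $\kappa$ is large enough. Lemma 3 gives
$$\mu(U_{b^*})\le20\,\epsilon_n(\log n)^\kappa.$$

*In the second step we analyze stage 2.* By (9), $\hat e_j\le c_0C2^{-jp}$ for all $j$. Let $V$ be the set of all $x\in U_{b^*}$ such that $m(x)\notin b_{\hat k}(x)$ or $|m(x)-s_j(x)|>\hat e_j$ for some $j\le J$. Apply (13), and Lemma 2 for each function $|m-s_j|$, with $\epsilon=n^{-2/3}$. With probability at least $1-(J+2)\exp(-n^{1/12})$,
$$\mu(V)\le(J+2)\,n^{-2/3}\mu(U_{b^*})\le\epsilon_n/\sqrt n.$$
This is where the logarithmic loss of stage 1 disappears. We assume this event from now on.

*In the third step we analyze stages 3 and 4.* Every bracket in stage 3 is contained in $b_{\hat k}\subseteq b^*$. By induction over the steps, it contains $m(x)$ for all $x\in U_{b^*}\setminus V$. By Lemma 1 a), its defect is at most $\Delta+\epsilon_n/\sqrt n\le\epsilon_n$.

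Apply Lemma 3 with the constant $\Gamma=1+2c_0C$, with $n_0=n/4$, and with the largest $i_1$ such that $2^{-i_1}\ge\kappa'\epsilon_n$. Condition (iv) holds for a sufficiently large constant $\kappa'\ge1$. Hence $\mu(U_{\hat b})\le20\kappa'\epsilon_n$. Since $\hat b$ has defect at most $\Delta+\epsilon_n/\sqrt n$, Lemma 1 b) completes the proof. □

### 5.3 Proof of Theorem 3

The gradient of $m$ may be small or vanish on the level set. The following lemma handles this.

**Lemma 4.** *Let $p>1$ and let $v$ be $(p,C)$-smooth. There are $A\ge1$ and $c$, depending only on $d,p,C$, with the following property. If $Q$ is a dyadic cube of side $r$ with $\sup_Q|v|\ge Ar^p$, then at most $c(r/h)^{d-1}$ dyadic subcubes of $Q$ of side $h$ meet $\{|v|\le h^p\}$.*

**Proof.** Write $Q=x_0+r[0,1)^d$, $t=h/r$ and $w(x)=v(x_0+rx)/\sup_Q|v|$. Then $w$ is $(p,C/A)$-smooth and $\sup_{[0,1]^d}|w|=1$. It suffices to show that at most $ct^{1-d}$ subcubes of side $t$ meet $\{|w|\le t^p\}$. We may assume that $t$ is below any fixed constant.

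*Reduction to a nonvanishing derivative.* Let $P$ be the Taylor polynomial of $w$ of degree $p_0$ at $0$. On $[-1,2]^d$, all derivatives of $w-P$ of order at most $p_0$ are $O(1/A)$. Take $A$ large and use the equivalence of norms on polynomials. Then $\max_{\ell\le p_0}\|\nabla^\ell w(z)\|\asymp1$ on $[-1,2]^d$. These derivatives also have a modulus of continuity there which does not depend on $w$. Hence there is a constant $\rho>0$ with the following property. For each $z\in[0,1]^d$ there are $\ell\le p_0$ and a unit vector $\zeta_0$ such that
$$|\partial_\zeta^\ell w|\asymp1\ \text{ on }B(z,3\rho)\quad\text{for all unit vectors }\zeta\text{ with }\|\zeta-\zeta_0\|\le\rho.\tag{16}$$
Boundedly many balls $B(z,\rho)$ cover the unit cube. So it suffices to count the subcubes which meet $B(z,\rho)\cap\{|w|\le t^p\}$ for one $z$. If $\ell=0$, there are none for small $t$. Let $\ell\ge1$.

Choose a finite set $\mathcal E$ of directions as in (16) on which no nonzero homogeneous polynomial of degree at most $p_0$ vanishes identically. It can be taken as a rotation of a fixed set, so that
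$$\|\nabla^iw(x)\|\lesssim\max_{\zeta\in\mathcal E}|\partial_\zeta^iw(x)|\qquad(i\le p_0).$$
Put $\delta=\kappa t\le\rho$, where the constant $\kappa\ge1$ is chosen below. Call $x\in B(z,2\rho)$ *bad* if, for some $\zeta\in\mathcal E$ and $i<\ell$, the function $\partial_\zeta^iw$ has a zero on $x+[-\delta,\delta]\zeta$. By (16) and Rolle's theorem, this function has at most $\ell$ zeros on each chord of $B(z,3\rho)$ parallel to $\zeta$. By Fubini's theorem, the bad points have volume $\lesssim\delta$.

*Points which are not bad.* Let $x\in B(z,2\rho)$ be such a point, let $\zeta\in\mathcal E$, and put $\phi(y)=w(x+y\zeta)$. Set $\delta'=\delta/(\ell+1)$ and $E_i=[-(i+1)\delta',(i+1)\delta']$. We show by downward induction that $|\phi^{(i)}|$ varies by at most a constant factor on $E_i$, and that $|\phi^{(i)}|\gtrsim\delta|\phi^{(i+1)}|$ on $E_i$ if $i<\ell$.

For $i=\ell$ this is (16). Let $i<\ell$ and $y\in E_i$. Move from $y$ by $\delta'$ in the direction in which $|\phi^{(i)}|$ decreases. We stay in $E_{i+1}$ and meet no zero, so
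$$|\phi^{(i)}(y)|\ge\delta'\min_{E_{i+1}}|\phi^{(i+1)}|\gtrsim\delta\,|\phi^{(i+1)}(y)|.$$
Thus $\log|\phi^{(i)}|$ has derivative $O(1/\delta)$ on $E_i$, which completes the induction.

It follows that $|w(x)|\gtrsim\delta^\ell$ and $\|\nabla^iw(x)\|\lesssim\delta^{-i}|w(x)|$ for $i\le\ell$, with constants independent of $\kappa$. For $\|x'-x\|\le\sqrt d\,t$, Taylor's formula with remainder $O(t^\ell)$ now gives $|w(x')-w(x)|\lesssim|w(x)|/\kappa$. For large $\kappa$ we get
$$|w(x')|\ge|w(x)|/2\ge c\kappa t^{p_0}>t^p.$$
Hence every subcube to be counted consists of bad points. Their number is $\lesssim\delta t^{-d}=\kappa t^{1-d}$. □

**Proof of Theorem 3.** We verify (10). Fix $i$, and put $h=2^{-i/p}$ and $v=m-q$. For $p>1$ take $A$ from Lemma 4, and for $p\le1$ put $A=2+Cd^{p/2}$. Call a dyadic cube $Q$ of side $r\le1$ *flat* if $r=1$ or $\sup_Q|v|<Ar^p$. Let $F(r)$ be the number of flat cubes of side $r$ which meet $S_i$. We claim that
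$$\mathcal N_i\lesssim\sum_{h\le r\le1}(r/h)^{\omega}F(r),\qquad\omega=\begin{cases}0,&p\le1,\\ d-1,&p>1,\end{cases}\tag{17}$$
where $r$ runs over powers of two.

For $p\le1$, every cube counted by $\mathcal N_{i,j}$ is flat. For $p>1$, assign to such a cube $Q$ the smallest flat cube $Q'\supseteq Q$, of side $r$ say. If $Q'\ne Q$, the child of $Q'$ containing $Q$ is not flat. By Lemma 4, at most $c(2^jr)^{d-1}$ cubes of $\mathcal D_j$ are assigned to $Q'$. Summing over $j\le i/p$ proves (17).

Let $3Q$ be the cube concentric with $Q$ of side $3r$. Comparison with a Taylor polynomial gives $\sup_{3Q}|v|\lesssim\sup_Q|v|+r^p$. The cubes $3Q$ have bounded overlap, so (7) yields
$$\sum_{Q\text{ flat of side }r}\mathbf P_X(3Q)\lesssim r^p\qquad(r<1).\tag{18}$$

*Case (A).* Here $F(1)\lesssim1$. Let $p\le a+1$ and put $t=r^{p/(a+1)}\ge r$. At most $ctr^{-d}$ cubes of side $r$ come within distance $t$ of $\partial\Omega$. Any other cube meeting $\bar\Omega$ has probability $\gtrsim t^ar^d$. By (18),
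$$F(r)\lesssim tr^{-d}+t^{-a}r^{p-d}\lesssim r^{p/(a+1)-d}.$$
Now (17) gives $\mathcal N_i\lesssim h^{p/(a+1)-d}$, with an additional factor $i$ only if $p=a+1>1$.

Let $p>a+1$. If $Q$ meets $\bar\Omega$, then by convexity $3Q\cap\Omega$ contains a ball of radius $cr$. So $\mathbf P_X(3Q)\gtrsim r^{d+a}$, and (18) gives $F(r)\lesssim r^{p-a-d}$. Therefore
$$\mathcal N_i\lesssim h^{1-d}\sum_r r^{p-a-1}\lesssim h^{1-d}.$$
Thus (10) holds with $D=d-\min\{1,p/(a+1)\}$, where $\lambda=1$ if $p=a+1>1$ and $\lambda=0$ otherwise.

*Case (B).* The radius $R=R_i$ satisfies $R^{d-\nu}e^{-\tau R^\nu}\asymp h^p$ and $R\asymp i^{1/\nu}$. For $h\le r<1$ define $R'\ge0$ by
$$\tau R'^{\,\nu}=\max\{0,\ \tau R^\nu-p\log(r/h)\}.$$
A cube of side $r$ contained in $B(0,R')$ has probability $\gtrsim r^{d+p}R^{\nu-d}$. By (18), at most $cR^{d-\nu}r^{-d}$ of these cubes are flat. The other cubes meeting $S_i$ lie in a shell of volume $\lesssim R^{d-1}(R-R'+r)$. Since $1-y\lesssim1-y^\nu$ on $[0,1]$, we have $R-R'\lesssim R^{1-\nu}\log(r/h)$. Therefore
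$$F(r)\lesssim R^{d-\nu}r^{-d}\big(1+\log(r/h)\big)+R^{d-1}r^{1-d},\qquad F(1)\lesssim R^d.$$
Since $\omega\le d-1$, (17) gives
$$\mathcal N_i\lesssim R^{d-\nu}h^{-d}+iR^dh^{1-d}\lesssim i^{d/\nu-1}h^{-d}.$$
So (10) holds with $D=d$ and $\lambda=d/\nu-1$.

*Case (C).* Here $R_i\lesssim2^{i/\nu}$. By (11), condition (10) holds with $D=d(1+p/\nu)$ and $\lambda=0$. Theorem 2 now proves a) in all three cases.

*Part b).* Constants may now depend on $m$. Put $W=\{|v|\le\rho\}$. Level $0$ and the finitely many levels with $2^{-jp}>\rho$ contribute $\lesssim(1+R_i)^d\lesssim h^{-1}$ to $\mathcal N_i$, by the moment assumption. All cubes counted at the other levels meet $W$. For these levels, (17) therefore holds with $F(r)$ counting only flat cubes which meet $W$.

For small $r$, flat cubes lie in $W$ and have probability $\gtrsim r^d$. So (18) gives $F(r)\lesssim r^{p-d}$. For the remaining $r$ the same bound holds because $W$ is bounded. Hence $\mathcal N_i\lesssim h^{-(d-\min\{p,1\})}$, and Theorem 2 applies. □

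### 5.4 Proof of Theorem 4

We use the following fact. If $\|\nabla^jw\|\lesssim h^{p-j}$ on $\mathbb R^d$ for $j=p_0$ and $j=p_0+1$, then $w$ is $(p,c)$-smooth with $c$ independent of $h$. Indeed, $\min\{h^{p-p_0},h^{p-p_0-1}t\}\le t^{p-p_0}$ for all $t>0$.

**Lemma 5.** *Suppose that for all large $n$ there are $h>0$ with $h\to0$, numbers $\sigma\ge h^{p-1}$ and $\varphi>0$, a function $m_0\in\mathcal F(p,c,c)$ with quantile $q_0$, and $2n$ disjoint balls $B(z_i,h)$, such that:*

- *$m_0(z_i)=q_0$ and $\|\nabla m_0(z_i)\|\asymp\sigma$;*
- *on these balls, $m_0$ is twice continuously differentiable, $\|\nabla^2m_0\|\lesssim\sigma/h$ and $f\asymp\varphi$;*
- *$\varphi h^{d-1}/\sigma\gtrsim1/n$.*

*Then the conclusion of Theorem 4 holds with $r_n$ replaced by $h^p/\sqrt n$.*

**Proof.** *In the first step we construct a family of functions.* Let $\zeta_i$ be the direction of $\nabla m_0(z_i)$. For a small constant $\eta\in(0,1)$, we have $\partial_{\zeta_i}m_0\asymp\sigma$ and $\|\nabla m_0\|\lesssim\sigma$ on $B_i=B(z_i,\eta h)$. Let $\Psi:\mathbb R^d\to[0,1]$ be infinitely differentiable, supported in the open unit ball and equal to one on $B(0,1/2)$. For $\theta\in\{0,1\}^{2n}$ put
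$$m_\theta(x)=m_0(x)+\epsilon h^p\sum_{i=1}^{2n}\theta_i\,\Psi\Big(\frac{x-z_i}{\eta h}\Big).$$
Let $G_\theta$ and $q_\theta$ be the distribution function and the $\alpha$-quantile of $m_\theta(X)$.

Since $h^{p-1}\le\sigma$, a small constant $\epsilon>0$ ensures $\partial_{\zeta_i}m_\theta\asymp\sigma$ on $B_i$. On each chord of $B_i$ parallel to $\zeta_i$, the functions $m_\theta$ and $m_0$ thus increase at comparable speeds between the same end values, and $f\asymp\varphi$. By Fubini's theorem, the distribution of $m_\theta(X)$ lies between two constant multiples of that of $m_0(X)$. Also $0\le q_\theta-q_0\le\epsilon h^p\to0$. Hence $m_\theta\in\mathcal F(p,C',L')$ for some constants $C',L'$ and all large $n$.

*In the second step we bound the effect of one bump.* Let $\theta'$ arise from $\theta$ by changing $\theta_i$ from 0 to 1. Then $q_{\theta'}\ge q_\theta$. By (6),
$$L'(q_{\theta'}-q_\theta)\ge G_\theta(q_\theta)-G_{\theta'}(q_\theta)\ge\mathbf P\{X\in B(z_i,\eta h/2),\ q_\theta-\epsilon h^p<m_0(X)\le q_\theta\}.$$
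Consider the chords of $B(z_i,\eta h/2)$ parallel to $\zeta_i$ whose distance from $z_i$ is at most a sufficiently small constant multiple of $h$. On each of them the range of $m_0$ contains $[q_0-c\sigma h,q_0+c\sigma h]$, with $c$ independent of $\epsilon$. For $\epsilon\le c$ this interval contains $(q_\theta-\epsilon h^p,q_\theta]$. The last probability is therefore $\gtrsim\varphi h^{d-1}h^p/\sigma$. Consequently
$$q_{\theta'}-q_\theta\ge\delta:=c\,h^p/n.\tag{19}$$

*In the third step we bound the probability of success.* Let $\theta$ be uniformly distributed, and reveal $\theta_i$ whenever the estimate evaluates $m_\theta$ in $B_i$. Condition on the auxiliary randomness and the revealed coordinates. Then $\check q_n$ is fixed, and the remaining $k\ge n$ coordinates are independent and uniform.

By (19), the choices of these coordinates for which $q_\theta$ lies in a given half-open interval of length $\delta$ form an antichain. By Sperner's theorem, an antichain in $\{0,1\}^k$ has at most $\binom{k}{\lfloor k/2\rfloor}\le2^k/\sqrt k$ elements. So for $n\ge16$,
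$$\mathbf P\{|\check q_n-q_\theta|\le\delta\sqrt n/8\}\le\frac{\sqrt n/4+1}{\sqrt n}\le\frac12.$$
The same bound then holds for at least one fixed $\theta$. Multiplying all functions by $C/C'$ gives the result for the prescribed $C$. □

**Proof of Theorem 4.** Let $D$ and $\lambda$ be as in the proof of Theorem 3 a), but with $\lambda=0$ throughout case (A). Put $h=\kappa((\log n)^\lambda/n)^{1/D}$, so that $h^p/\sqrt n\asymp r_n$. Put also $N(h)=h^{-D}(\log(1/h))^\lambda$. We construct $m_0$ and at least $cN(h)$ disjoint balls which satisfy the first two conditions of Lemma 5, with
$$\varphi h^{d-1}/\sigma\asymp1/N(h).\tag{20}$$
Since $N(h)\asymp\kappa^{-D}n$, a small constant $\kappa$ then gives all assumptions of Lemma 5.

*Case (A) with $p\ge a+1$.* Take $m_0(x)=x^{(1)}$, and let $y_0$ be the $\alpha$-quantile of $X^{(1)}$. The hyperplane $x^{(1)}=y_0$ meets $\Omega$. Fix a ball $B$ centered on it whose closure lies in $\Omega$. The density of $X^{(1)}$ is bounded, and it is bounded away from zero near $y_0$. There are $\gtrsim h^{1-d}$ disjoint balls of radius $h$ in $B$ centered on the hyperplane. So (20) holds with $\sigma=\varphi=1$.

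*Case (A) with $a=0$ and $p<1$.* Take
$$m_0(x)=\pi_E(x^{(1)})+h^p\sin(x^{(2)}/h),$$
where $E$ is a compact interval containing the first coordinates of all points of $\Omega$. This function is $(p,c)$-smooth. With $y_0$ and $B$ as above, $|q_0-y_0|\le h^p$. The density of $m_0(X)$ at $y$ is
$$\int f\big(y-h^p\sin(x^{(2)}/h),x^{(2)},\dots,x^{(d)}\big)\,dx^{(2)}\cdots dx^{(d)},$$
which is $\asymp1$ on a fixed neighborhood of $y_0$.

The set $\{x\in B:|x^{(1)}-q_0|\le h^p/2\}$ has volume $\asymp h^p$. From each of its points, a change of $x^{(2)}$ by at most $2\pi h$ leads to a point $z$ with $m_0(z)=q_0$ and $\|\nabla m_0(z)\|\asymp h^{p-1}$. A maximal $3h$-separated set of such points therefore has $\gtrsim h^{p-d}$ elements. Here (20) holds with $\sigma=h^{p-1}$ and $\varphi=1$.

*The remaining cases.* These are (A) with $p<a+1$ and $\Omega$ a ball, (B) and (C). In the first of them we may assume $\Omega=B(0,1)$. We let $m_0$ oscillate around its quantile in a tail region of probability about $h^p$. Put, respectively,
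$$H(t)=(1-t)_+^{a+1},\qquad H(t)=t^{d-\nu}e^{-\tau t^\nu},\qquad H(t)=t^{-\nu}.$$
Let $t_0$ be the $\alpha$-quantile of $\|X\|$. Fix $t_1>t_0$ with $H(t_1)>0$ such that
$$-H'(\|x\|)\asymp\|x\|^{d-1}f(x)\qquad\text{for }\|x\|\ge t_1\text{ with }H(\|x\|)>0.\tag{21}$$
For small $h$ define $R>t_1$ by $H(R)=h^p$. Let $w$ be $h^{p/(a+1)}$, $R^{1-\nu}$ or $R$, respectively. Then $h/w\to0$, and $V=R^{d-1}w$ satisfies $Vh^{-d}\asymp N(h)$. Direct differentiation shows that, for $t\ge t_1$ with $h^p/8\le H(t)\le4h^p$,
$$t\asymp R,\qquad|H'(t)|\asymp h^p/w,\qquad|H^{(j)}(t)|\lesssim h^p/w^j\quad\text{for each fixed }j.\tag{22}$$

Choose $\phi:[0,\infty)\to\mathbb R$ which equals $H$ on $[t_1,\infty)$, is infinitely differentiable on a neighborhood of $[0,t_1]$, and is constant near $0$. We require that it is negative on $[0,t_0)$, positive on $(t_0,t_1]$, and equal to $\kappa_1(t-t_0)$ near $t_0$. The constant $\kappa_1>0$ is chosen below. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[4,\infty)$ and $|\chi'|\le1/2$. Set
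$$m_0(x)=\phi(\|x\|)+I_{\{\|x\|\ge t_1\}}\,h^p\,\chi\Big(\frac{H(\|x\|)}{h^p}\Big)\sin\Big(\frac{R\,x^{(1)}}{h\,\|x\|}\Big).$$
The first term is a fixed $(p,c)$-smooth function; in case (A) this uses $p<a+1$. The second term vanishes near $\|x\|=t_1$ and is supported in $\{\|x\|\ge cR\}$. By (22), its derivatives of order $j$ are $O(h^{p-j})$. So $m_0$ is $(p,c)$-smooth.

Next we verify (6). For $\|x\|\ge t_1$, the sine is constant along rays, so the radial derivative of $m_0$ lies between $\frac32H'$ and $\frac12H'$. By (21) and polar coordinates, this region contributes a bounded density to the distribution of $m_0(X)$. The region $\|x\|<t_1$ contributes a density $\asymp1/\kappa_1$ on a fixed neighborhood of $0$.

We have $\mathbf P\{m_0(X)\le0\}\ge\alpha$. Moreover, $m_0>0$ for $t_0<\|x\|<R$, and $\mathbf P\{\|X\|\ge R\}\lesssim h^p$ by (21). For small $h$ this gives
$$\mathbf P\{m_0(X)\le-h^p/4\}\le\alpha-c\,h^p/\kappa_1+c'h^p,$$
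where $c$ and $c'$ do not depend on $\kappa_1$. For a small constant $\kappa_1$ it follows that $-h^p/4\le q_0\le0$. Hence $m_0\in\mathcal F(p,c,c)$.

It remains to place the balls. By (22), the set
$$\{x:\|x\|\ge t_1,\ h^p/4\le H(\|x\|)\le h^p/2,\ |x^{(1)}|\le\|x\|/2\}$$
has volume $\asymp V$. Starting from any of its points, move on the sphere of radius $\|x\|$ towards the first coordinate axis. The argument of the sine changes at speed $\asymp1/h$. Within distance $ch$ we therefore reach a point $z$ at which the sine equals
$$(q_0-H(\|z\|))/h^p\in[-3/4,-1/4].$$
At this point $m_0(z)=q_0$ and $\|\nabla m_0(z)\|\asymp h^{p-1}$. A maximal $3h$-separated set of such points has $\gtrsim Vh^{-d}\asymp N(h)$ elements.

Since $h/w\to0$, the bounds (22) apply on each ball $B(z,h)$. There $\|\nabla^2m_0\|\lesssim h^{p-2}$, and $f\asymp h^p/V$ by (21). So (20) holds with $\sigma=h^{p-1}$ and $\varphi=h^p/V$. Lemma 5 completes the proof. □
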